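\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Joint Tails Identify the Mechanisms of\\ Homogeneous Structural Causal Models}
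\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal discovery in structural causal models with homogeneous structural functions and heavy-tailed noise. Routh and Bai showed that causal tail coefficients identify the ancestral order when the functions are positive and satisfy a monotonicity condition, and the noise is i.i.d.\ and regularly varying. We remove these restrictions and identify more. The joint tail determines the noise-free mechanism of every node, and hence every edge along which these mechanisms act. The structural functions may be signed, non-monotone and non-invertible, and no faithfulness is assumed. The noise may have unequal tail indices or lognormal tails, whereas identifiability fails for Weibull-type tails of every shape. For two-sided models with at most $k$ parents per node, events with $k$ big jumps suffice, and events with $k-1$ do not. We also give a consistent estimator of the graph and the mechanisms for a class of two-sided models.
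\end{abstract}

\section{Introduction}

An observational distribution is usually compatible with many structural causal models (SCMs), so causal discovery requires restrictions on the mechanisms or on the noise. Heavy-tailed noise is one such restriction. A large shock travels from a node to its descendants, and the largest observations therefore carry a record of the causal direction.

\citet{gnecco} turned this observation into the causal tail coefficient (CTC) for linear models, with a two-sided version for models whose paths do not cancel. \citet{routhbai} introduced the heavy-tailed homogeneous SCM (HT-HSCM), which contains positive linear, max-linear and $\ell_p$ models. Their main theorem says that the CTCs decide, for any two nodes, whether one is an ancestor of the other, whether they only share an ancestor, or whether they are unrelated. They left the extension to two-sided extremes open. Since then, \citet{routh} has estimated the ancestral relation of monotone HT-HSCMs consistently, and \citet{bucher} have developed inference for the CTC. \citet{leimenstoll} allow unequal tail indices in linear models, and show that the CTC cannot orient an edge when the cause has the heavier noise. Individual edges have been identified in max-linear models \citep{gkl,li}, and \citet{bai} and \citet{engelke} study SCMs for the extremal limit. Outside extreme value theory, the graph is identifiable in linear non-Gaussian models \citep{shimizu} and in smooth additive noise models that satisfy a non-degeneracy condition \citep{peters}. These results do not cover general homogeneous mechanisms, which may be non-smooth, may be non-invertible in the noise, and may respond only when several parents are large at once.

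In this paper, we consider the \emph{General Homogeneous Structural Causal Model} (G-HSCM). Its structural functions are continuous and homogeneous, and the only other requirement on them is that each noise variable moves its own node. In place of the CTC we use the \emph{Causal Tail Exponent} (CTE), which records how rare each direction of the joint tail is.

Our main result, Theorem~\ref{thm:main}, shows that two G-HSCMs have the same CTE exactly when they have the same range, the same noise exponents and the same noise-free mechanisms on that range. It thus identifies direct edges and the functions acting along them. For HT-HSCMs it recovers the four cases of \citet{routhbai}, still from the copula alone, together with edges that the CTCs miss. It uses the joint tail of all the variables, and we show that the law of a pair cannot suffice in the larger class. We then determine how far into the tail one must look, and give a consistent estimator.

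Two ideas are borrowed. Counting the big jumps behind a rare event comes from hidden regular variation and heavy-tailed large deviations \citep{lindskog,rhee}. Recovering a mixing map from distinguished hyperplanes of the sources is familiar from sparse component analysis \citep{georgiev}; see also \citet{manring} for analytic mixtures of Laplace-like sources. The new step is a rigidity argument. It shows that the number of jumps behind each point determines the nodes at which they occurred, even when the map from noise to observations is only continuous and is not injective.

\section{Preliminaries}

We first fix notation for graphs and then describe the class of noise distributions.

\subsection{Graph notions}

Let $\D=(V,E)$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$. We write $pa(i)$ and $an(i)$ for the parents and the strict ancestors of $i$, and $An(i)=an(i)\cup\{i\}$. A topological order lists every node after its parents. A set $A\subseteq V$ is \emph{ancestral} if it contains the parents of all its members. For $x\in\R^d$, we write $x_A=(x_i)_{i\in A}$, $\supp x=\{i:x_i\neq0\}$ and $\|x\|=\max_i|x_i|$. The standard basis vectors are $e_1,\dots,e_d$, and $\R_+=[0,\infty)$.

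\subsection{Regular variation and tail exponents}

We write $u\in RV_\rho$ if $u$ is positive and measurable and $u(ct)/u(t)\to c^\rho$ as $t\to\infty$, for all $c>0$. Let $\lambda$ be a positive function with $\lambda(t)\to\infty$, called the \emph{speed}. A random vector $\Y$ has \emph{tail exponent} $K_{\Y}(y)\in[0,\infty]$ at $y\in\R^d$ if
\begin{equation}\label{eq:exponent}
\lim_{\delta\downarrow0}\liminf_{t\to\infty}\frac{-\log\PP(\|\Y/t-y\|<\delta)}{\lambda(t)}
=\lim_{\delta\downarrow0}\limsup_{t\to\infty}\frac{-\log\PP(\|\Y/t-y\|<\delta)}{\lambda(t)}=K_{\Y}(y).
\end{equation}

\begin{definition}\label{def:noise}
Let $Z=Z_1\times\dots\times Z_d$, where each $Z_i$ is $\R_+$ or $\R$. A random vector $\beps$ with values in $Z$ is a \emph{heavy-tailed noise} if, for some speed,
\[
K_{\beps}(z)=J(\supp z),\qquad z\in Z,
\]
where $J:2^V\to[0,\infty)$ satisfies $J(A)<J(B)$ whenever $A\subsetneq B$.
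\end{definition}

In words, each further big jump makes an event rarer, while the size of a jump does not matter on the logarithmic scale. The definition holds with $J(A)=\sum_{i\in A}\alpha_i$ in the following cases, for arbitrary $\alpha_1,\dots,\alpha_d>0$.
\begin{enumerate}
\item[(N1)] The $\eps_i$ are independent and $\PP(\eps_i>t)\in RV_{-\alpha_i}$. If $Z_i=\R$, then also $\PP(\eps_i<-t)\in RV_{-\alpha_i}$. Here $\lambda(t)=\log t$.
\item[(N2)] The $\eps_i$ are independent, with densities $p_i$ such that $-\log(|z|p_i(z))\sim\alpha_i\lambda(|z|)$ as $|z|\to\infty$ in $Z_i$, where $\lambda\in RV_0$. Lognormal noise corresponds to $\lambda(t)=(\log t)^2$.
\item[(N3)] The law of $\beps$ has a density, bounded away from $0$ and $\infty$, with respect to a law as in (N1) or (N2). This allows dependent noise.
\end{enumerate}
Indeed, in (N1) and (N2) the probability $\PP(|\eps_i/t-z_i|<\delta)$ tends to $1$ if $z_i=0$, and it equals $e^{-(\alpha_i+o(1))\lambda(t)}$ if $\delta<|z_i|$. For (N2) this uses the uniform convergence theorem for $RV_0$. Bounded factors do not affect \eqref{eq:exponent}, which gives (N3).

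\section{General Homogeneous Structural Causal Models}

\subsection{Definitions}

\begin{definition}\label{def:model}
A \emph{G-HSCM} on $\D$ is a random vector $\X$ given by
\[
X_i=f_i(\X_{pa(i)},\eps_i),\qquad i\in V,
\]
where $\beps$ is a heavy-tailed noise and each $f_i:\R^{pa(i)}\times Z_i\to\R$ has the following properties.
\begin{enumerate}
\item \textbf{Continuity:} $f_i$ is jointly continuous in its arguments.
\item \textbf{Homogeneity:} $f_i(cx,cz)=cf_i(x,z)$ for all $c>0$.
\item \textbf{Effective noise:} $f_i(0,z)\neq0$ for $z\in Z_i\setminus\{0\}$.
\end{enumerate}
The model is \emph{two-sided} if $Z=\R^d$ and $f_i(0,1)f_i(0,-1)<0$ for all $i$. It is \emph{positive} if $Z=\R_+^d$ and each $f_i$ is strictly positive on its non-negative orthant minus the origin.
\end{definition}

An HT-HSCM in the sense of \citet{routhbai} is a positive G-HSCM with i.i.d.\ regularly varying noise and continuous margins, in which replacing arguments of $f_i$ by zero never increases its value. Their functions are defined on the non-negative orthant, and we extend them by taking absolute values of the arguments.

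Recursive substitution gives $\X=F(\beps)$, where $F:Z\to\R^d$ is continuous and homogeneous. We call $C=F(Z)$ the \emph{range} of the model. For a two-sided model, $C=\R^d$ (Lemma~\ref{lem:cone}).

\begin{definition}\label{def:mech}
The \emph{mechanism}, the \emph{residual} and the \emph{shock set} at $x\in\R^d$ are
\[
g_i(x)=f_i(x_{pa(i)},0),\qquad r(x)=x-g(x),\qquad S(x)=\supp r(x).
\]
A pair $(j,i)$ is an \emph{active edge} if $g_i(x)\neq g_i(y)$ for some $x,y\in C$ that differ only in coordinate $j$. The active edges form a subgraph $\D^*$ of $\D$, the \emph{active DAG}.
\end{definition}

Solving for one coordinate at a time in a topological order shows that $r$ is a homeomorphism of $\R^d$. The same recursion justifies the next definition.

\begin{definition}\label{def:response}
For $A\subseteq V$ and $a\in\R^A$, the \emph{response} $R^A(a)$ is the unique $x\in\R^d$ with $x_A=a$ and $S(x)\subseteq A$.
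\end{definition}

The response is the limit of $\X/t$, as $t\to\infty$, under the intervention that sets $\X_A=ta$. The ancestral impulse-responses of \citet{routhbai} are the numbers $F_{ji}=F_i(e_j)$. They correspond to single nodes, since $R^{\{j\}}(F_{jj})=F(e_j)$.

\subsection{Examples}

\begin{enumerate}
\item \textbf{Linear, $\ell_p$ and max-linear models.} With positive coefficients and non-negative noise, these are positive G-HSCMs. In the first two, $g_i$ is strictly increasing in each parent, so $\D^*=\D$. In a max-linear model, an edge that is outweighed by another path is inactive. Such an edge can be deleted without changing the law of $\X$ \citep{gk}.

\item \textbf{Signed additive models.} Let $X_i=g_i(\X)+\eps_i$ with $Z=\R^d$, where $g_i$ is any continuous homogeneous function of the parents. This two-sided class contains linear models with cancelling paths and ReLU networks without biases. An edge is active exactly when $g_i$ depends on the corresponding parent.

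\item \textbf{Interaction models.} If $X_1$ and $X_2$ are roots and $X_3=\min(|X_1|,|X_2|)+\eps_3$, then both edges are active, although $F_{13}=F_{23}=0$.

\item \textbf{Non-invertible models.} Let $X_1=\eps_1$ and $X_2=|X_1-\eps_2|$ with $Z=\R_+^2$. The noise cannot be reconstructed from $\X$, and $r_2$ takes both signs on $C$.
\end{enumerate}

\section{Causal tail exponent}

\begin{definition}
The \emph{Causal Tail Exponent} of a G-HSCM is the function $K=K_{\X}$ of \eqref{eq:exponent}, taken at the speed of the noise.
\end{definition}

For regularly varying noise, $\X$ falls near $tx$ with probability roughly $t^{-K(x)}$. The next lemma shows that $K$ exists and expresses it through the shock sets.

\begin{lemma}\label{lem:formula}
In every G-HSCM, $K(x)=J(S(x))$ for $x\in C$, and $K(x)=\infty$ for $x\notin C$.
\end{lemma}

The proof is in the Supplementary Material. A single value of $K$ need not reveal which nodes were shocked. For i.i.d.\ noise it only gives their number. The main theorem says that the function $K$ as a whole does reveal them. Throughout, primes mark the objects of a second model on the same node set. Its DAG and its set $Z'$ are arbitrary.

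\begin{theorem}\label{thm:main}
Two G-HSCMs satisfy $K=K'$ if and only if
\[
C=C',\qquad g=g'\text{ on }C,\qquad J=J'.
\]
In particular, the CTE determines:
\begin{enumerate}
\item[(a)] the active DAG $\D^*$;
\item[(b)] every response $R^A(a)$ that lies in $C$, and hence all responses of a two-sided model;
\item[(c)] under {\rm(N1)}, the tail index of every noise variable;
\item[(d)] among positive models, all ancestor sets of $\D$, and hence whether $X_1$ causes $X_2$, $X_2$ causes $X_1$, the two only have a common cause, or $An(1)\cap An(2)=\emptyset$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:two} illustrates the simplest case. It holds for all $\alpha_1,\alpha_2$, including those for which the CTC fails to give a direction \citep[Proposition 3.1]{leimenstoll}.

\begin{table}[htpb]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{The CTE of a two-sided linear model on two nodes under (N1).}
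\label{tab:two}
\begin{tabular}{lccc}
\hline
 & $K(1,0)$ & $K(0,1)$ & $\max K$\\
\hline
$X_1$ causes $X_2$ & $\alpha_1+\alpha_2$ & $\alpha_2$ & $\alpha_1+\alpha_2$\\
$X_2$ causes $X_1$ & $\alpha_1$ & $\alpha_1+\alpha_2$ & $\alpha_1+\alpha_2$\\
No edge & $\alpha_1$ & $\alpha_2$ & $\alpha_1+\alpha_2$\\
\hline
\end{tabular}
\end{table}

\begin{proof}
The three equalities imply $K=K'$ by Lemma~\ref{lem:formula}. Conversely, suppose that $K=K'$. Then $C=\{K<\infty\}=C'$. We apply three lemmas proved in the Supplementary Material. Lemma~\ref{lem:count} gives $|S|=|S'|$ on $C$. Lemma~\ref{lem:rigid}, with $m=d$, then gives $S=S'$ on $C$, and Lemma~\ref{lem:mech} gives $g=g'$ on $C$. Every subset of $V$ is the shock set of some point of $C$ by Lemma~\ref{lem:cone}, so $J=J'$.

Parts (a) and (b) follow from Definitions~\ref{def:mech} and~\ref{def:response}, and (c) follows from $\alpha_i=J(\{i\})$. In a positive model, $R^{\{j\}}(1)=F(e_j)/F_{jj}$ lies in $C$. By induction along a topological order, its $i$th coordinate is positive exactly when $j\in An(i)$. So (b) implies (d).
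\end{proof}

\begin{remark}
The speed need not be known. Suppose that $\X$ and $\X'$ have the same law, and take $t_n\to\infty$ with $\lambda(t_n)/\lambda'(t_n)\to c\in[0,\infty]$. If $c=0$, then $K'$ vanishes on $C$, which is impossible because $K'>0$ away from the origin. Likewise $c\neq\infty$. Hence $K'=cK$, and Theorem~\ref{thm:main} applies after one speed is multiplied by a constant.
\end{remark}

The CTC depends only on the copula. The same is true of our conclusions when the noise tails are comparable, as they are in every HT-HSCM. Let $G_i$ be the distribution function of $X_i$.

\begin{corollary}\label{cor:rank}
Consider G-HSCMs with continuous margins and independent noise such that $\PP(\pm\eps_i>t)\sim c_i^{\pm}t^{-\alpha}\ell(t)$ for each sign present in $Z_i$. Here $\alpha>0$, $c_i^\pm>0$ and $\ell\in RV_0$ are unknown. Among such models with $Z=\R_+^d$ and $C\subseteq\R_+^d$, the copula determines $\D^*$. The same holds among such models that are two-sided. Among those that are positive, the copula also determines the ancestor sets of $\D$.
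\end{corollary}

The proof is in the Supplementary Material. We next show that the noise condition is sharp on the Weibull scale, and that pairwise information is not enough. The standardized CTC of \citet{routhbai} is $\Gamma^*_{ji}=\lim_{x\to\infty}\mathbb{E}[2G_i(X_i)-1\mid X_j>x]$.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For every $p>0$, there are two-sided structural functions as in Definition~\ref{def:model}, and i.i.d.\ noise with $-\log\PP(|\eps_i|>t)\sim t^p/2$, such that $1\to2$ is active and $\X=(X_1,X_2)$ is exchangeable.
\item[(b)] There is a two-sided G-HSCM on three nodes in which $1\to2$ is active and $(X_1,X_2)$ is exchangeable.
\item[(c)] There is a two-sided G-HSCM with two active edges in which $\Gamma^*_{ji}=0$ for all $i\neq j$.
\item[(d)] There are two HT-HSCMs with the same CTCs and different active DAGs.
\end{enumerate}
\end{proposition}

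\begin{proof}
(a) Let $\phi(x)=\sign(x)|x|^{2/p}$ and $\eps_i=\phi(\xi_i)$, where $\xi_1,\xi_2$ are independent standard normal variables. Set
\[
X_1=\eps_1,\qquad X_2=\phi\bigl((\phi^{-1}(X_1)+\phi^{-1}(\eps_2))/\sqrt2\bigr).
\]
These functions have the required properties, and $g_2(x)=2^{-1/p}x_1$. The pair $(\phi^{-1}(X_1),\phi^{-1}(X_2))$ is centered Gaussian with equal variances, so it is exchangeable.

(b) Take i.i.d.\ standard Cauchy noise and set $X_3=\eps_3$, $X_1=X_3+\eps_1$ and $X_2=X_1-X_3+\eps_2$. Then $(X_1,X_2)=(\eps_1+\eps_3,\eps_1+\eps_2)$.

(c) With the same noise, set $X_1=\eps_1$, $X_2=\eps_2$ and $X_3=\sign(X_1X_2)\min(|X_1|,|X_2|)+\eps_3$. The law of $\X$ is unchanged when any two coordinates change sign. So $X_i$ is symmetric given $X_j$ for $i\neq j$, and $2G_i-1$ is odd.

(d) Take i.i.d.\ Pareto noise, $X_1=\eps_1$ and $X_2=X_1+\eps_2$. Compare $X_3=X_2+\eps_3$ with
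\[
X_3'=\max(X_1,X_2)+\min\bigl(X_1,(X_2-X_1)_+\bigr)+\eps_3=X_3+\min(\eps_1,\eps_2).
\]
Both are HT-HSCMs, because the middle term vanishes when either parent is replaced by zero. They have the same ancestor sets and the same $F_{ji}$. Their CTCs therefore agree, by the formula
$\Gamma^*_{ji}=\sum_{h\in An(i)\cap An(j)}F_{hj}^\alpha\big/\sum_{h\in An(j)}F_{hj}^\alpha$
of \citet[Lemma 6]{routhbai}. The points $(0,2,4)$ and $(1,2,4)$ show that $1\to3$ is active in the second model. It is absent from the first.
\end{proof}

By part (a), the condition $\lambda\in RV_0$ in (N2) cannot be relaxed to $\lambda\in RV_p$ for any $p>0$, even if the whole law of $\X$ is known.

\section{Recovery of the mechanisms from the tail}

\subsection{The number of big jumps required}

Let $C_m=\{x\in C:|S(x)|\le m\}$. Under (N1) with a common index $\alpha$, we have $C_m=\{K\le m\alpha\}$. This is the set of directions reached by at most $m$ big jumps. The usual extremal limit of $\X$ is supported in $C_1$.

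\begin{theorem}\label{thm:order}
Let $k\ge1$. Consider two models that are both two-sided G-HSCMs or both HT-HSCMs, and suppose that $C_m=C_m'$ for all $m\le k$.
\begin{enumerate}
\item[(a)] If $|A|\le k$ and $R^A(a)\in C$, then $R'^A(a)=R^A(a)$.
\item[(b)] If the models are two-sided and every node has at most $k$ active parents in each, then $g=g'$.
\item[(c)] For every $k\geq2$, part {\rm(b)} fails if $C_m=C'_m$ is assumed only for $m\le k-1$. Even the direction of an edge is then undetermined.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The point $x=R^A(a)$ lies in $C_k$. By Lemma~\ref{lem:rigid}, $S'(x)=S(x)\subseteq A$, so $x=R'^A(a)$.

(b) Let $P$ and $P'$ be the sets of active parents of $i$ in the two models. Since $C=C'=\R^d$, we may regard $g_i$ as a function of $x_P$ and $g_i'$ as a function of $x_{P'}$. Part (a) gives
\begin{equation}\label{eq:cross}
g_i(a)=g_i'\bigl(R^P(a)_{P'}\bigr)\quad(a\in\R^P),\qquad
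g_i'(a)=g_i\bigl(R^{P'}(a)_{P}\bigr)\quad(a\in\R^{P'}).
\end{equation}
Suppose that $P\neq P'$, and let $j$ be the last element of their symmetric difference in a topological order of $\D$. Assume first that $j\in P$. A coordinate of $R^P(a)$ with index in $P'$ either is some $a_l$ with $l\neq j$, or has an index preceding $j$. In both cases it does not depend on $a_j$. By the first identity in \eqref{eq:cross}, neither does $g_i$, which contradicts $j\in P$. If $j\in P'$, the second identity gives a contradiction in the same way. Hence $P=P'$, and \eqref{eq:cross} reads $g_i=g_i'$.

(c) Let $d=k+1$, $X_i=\eps_i$ for $i\le k$, and $X_d=\min_{i\le k}|X_i|+\eps_d$. If $S(x)$ or $\supp x$ has fewer than $k$ elements, then $\min_{i\le k}|x_i|=0$ and the two sets coincide. Thus $C_m=\{x:|\supp x|\le m\}$ for $m\le k-1$. These sets do not change when nodes $1$ and $d$ are exchanged.
\end{proof}

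\subsection{A consistent estimator}

In this subsection the model is two-sided. A \emph{candidate on a DAG $\G$} is a continuous homogeneous map $h:\R^d\to\R^d$ such that $h_i$ depends only on the parents of $i$ in $\G$. Its smallest residual is
\[
\mu_h(x)=\min_{i\in V}|x_i-h_i(x)|.
\]
The quantity $\mu_g(\X)$ vanishes on the tail scale unless all $d$ noise variables are large. Algorithm~\ref{alg:fit} therefore looks for the candidate that keeps $\mu_h$ smallest over the sample. It takes as input a set $\HH$ of candidates that is compact for uniform convergence on the unit ball. One example is the set of all candidates, on all DAGs, that satisfy a given H\"older bound on the unit ball. No threshold or tail index has to be supplied.

\begin{algorithm}[h]
\caption{Estimate $\D^*$ and $g$ from an i.i.d.\ sample $\X^{(1)},\dots,\X^{(n)}$}
\label{alg:fit}
\begin{algorithmic}[1]
\For{each DAG $\G$ on $V$ such that $\HH$ contains a candidate on $\G$}
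\State $h^{\G}\gets$ a minimizer of $M_n(h)=\max_{\nu\le n}\mu_h(\X^{(\nu)})$ over the candidates on $\G$ in $\HH$
\EndFor
\State $\widehat\D\gets$ a minimizer of $(\log n)^{|E(\G)|}M_n(h^{\G})$ over these DAGs
\State \Return $\widehat\D$ and $\widehat g=h^{\widehat\D}$
\end{algorithmic}
\end{algorithm}

The next lemma shows that, for a wrong candidate, fewer than $d$ jumps can make all residuals large.

\begin{lemma}\label{lem:witness}
For every candidate $h\neq g$, there is $x\in\R^d$ with $S(x)\neq V$ and $\mu_h(x)>0$.
\end{lemma}

\begin{proof}
Regard $h$ as the mechanism $g'$ of the two-sided model $X_i'=h_i(\X')+\eps_i$. Call the preimages of the $2^d$ open orthants under $r$ \emph{cells}, and those under $r'$ \emph{primed cells}. Each family consists of disjoint connected open sets with dense union.

Suppose that no such $x$ exists. Then each primed cell lies in the union of the cells, and so in a single cell. By density, every cell contains a primed cell, and by counting it contains exactly one. By density again, the two have the same closure. A point $x$ lies in the closures of exactly $2^{d-|S(x)|}$ cells and $2^{d-|S'(x)|}$ primed cells. Hence $|S|=|S'|$ on $\R^d$, and Lemmas~\ref{lem:rigid} and~\ref{lem:mech} give $h=g$.
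\end{proof}

\begin{proposition}\label{prop:alg}
Consider a two-sided G-HSCM that satisfies {\rm(N1)}, with $\PP(\eps_i>t)/\PP(|\eps_i|>t)$ converging to a limit in $(0,1)$ for each $i$. Suppose that $g\in\HH$ and that $|f_i(x,z)-f_i(x,0)|\le L|z|$ for all $i,x,z$ and some $L<\infty$. Then $\PP(\widehat\D=\D^*)\to1$, and $\sup_{\|x\|\le1}\|\widehat g(x)-g(x)\|\to0$ in probability.
\end{proposition}

\begin{proof}
Put $\bar\alpha=\sum_i\alpha_i$ and $\alpha_*=\min_i\alpha_i$. Choose $b_n$ with $n\prod_i\PP(|\eps_i|>b_n)\to1$, so that $b_n=n^{1/\bar\alpha+o(1)}$. Since $\mu_g(\X)\le L\min_i|\eps_i|$, a union bound gives $\limsup_n\PP(M_n(g)>Lub_n)\le u^{-\bar\alpha}$ for $u>0$. Thus
\begin{equation}\label{eq:true}
M_n(g)=O_\PP(b_n).
\end{equation}

We obtain two lower bounds from one covering argument. Let $\HH_0\subseteq\HH$ be compact, and for each $h\in\HH_0$ choose $z^h$ with $\mu_h(F(z^h))>0$. The map $(h,z)\mapsto\mu_h(F(z))$ is continuous. So there are $c>0$ and finitely many small open boxes $U$, centered at chosen points, such that each $h\in\HH_0$ satisfies $\mu_h\circ F\ge c$ on one of the boxes. If every $tU$ contains one of the $n$ noise vectors, then $\inf_{\HH_0}M_n\ge ct$ by homogeneity. Hence
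\begin{equation}\label{eq:cover}
\PP\Bigl(\inf_{\HH_0}M_n<ct\Bigr)\le\sum_U\exp\{-n\PP(\beps\in tU)\}.
\end{equation}

$\bullet$ All candidates. Take $\HH_0=\HH$. The set $\{\mu_h\circ F>0\}$ is open, and it is non-empty because $F$ and $x\mapsto x-h(x)$ are onto. So we can choose $z^h$ without zero coordinates, and boxes whose closures avoid the coordinate hyperplanes. By regular variation, $n\PP(\beps\in ub_nU)\to c_Uu^{-\bar\alpha}$ with $c_U>0$. Taking $t=ub_n$ in \eqref{eq:cover} and then letting $u\downarrow0$, we get
\begin{equation}\label{eq:all}
b_n\big/\inf_{\HH}M_n=O_\PP(1).
\end{equation}

$\bullet$ Wrong candidates. Suppose that $g\notin\HH_0$. Every $x$ has a preimage under $F$ with support $S(x)$, by Lemma~\ref{lem:cone}. So Lemma~\ref{lem:witness} lets us choose $z^h$ with a zero coordinate. Then $\PP(\beps\in tU)\ge t^{-(\bar\alpha-\alpha_*)-o(1)}$ for each box. With $t=n^{1/(\bar\alpha-\alpha_*/2)}$, the right side of \eqref{eq:cover} tends to zero. Therefore, for some $\kappa>0$,
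\begin{equation}\label{eq:wrong}
\PP\Bigl(\inf_{\HH_0}M_n\ge n^\kappa b_n\Bigr)\to1.
\end{equation}

The candidates on $\G$ in $\HH$ form a compact set, which contains $g$ exactly when $\G\supseteq\D^*$. By \eqref{eq:true}, the penalized score of $\D^*$ is $O_\PP\bigl((\log n)^{|E(\D^*)|}b_n\bigr)$. With probability tending to one, it is smaller than the score of every $\G\not\supseteq\D^*$, by \eqref{eq:wrong}, and of every $\G\supsetneq\D^*$, by \eqref{eq:all}. Finally, $M_n(\widehat g)\le M_n(g)$ when $\widehat\D=\D^*$. For any $\eta>0$, apply \eqref{eq:wrong} to the members of $\HH$ at distance at least $\eta$ from $g$. This proves the last claim.
\end{proof}

\section{Conclusion}

We have shown that the joint tail of a continuous homogeneous SCM with heavy-tailed noise determines its noise-free mechanisms and its active DAG. Compared with the theorem of \citet{routhbai}, the result needs neither positivity, nor monotonicity, nor identically distributed or regularly varying noise, and it identifies direct effects in addition to ancestry. In particular, it gives an answer to their question about two-sided extremes.

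Some limits remain. All nodes must be observed, and Proposition~\ref{prop:sharp}(b) shows that this requirement cannot simply be dropped. An edge that only modulates the effect of the noise, without entering $g$, is inactive and is not recovered. Identification from the copula is proved only for comparable noise tails. For Algorithm~\ref{alg:fit} we have proved consistency, but neither a rate of convergence nor a bound on the running time. Theorem~\ref{thm:order} suggests looking for estimators that use only events with $k$ jumps when the graph is sparse.

\newpage
\section*{Supplementary Material}

We first prove the geometric lemmas behind Theorem~\ref{thm:main}, and then Lemma~\ref{lem:formula} and Corollary~\ref{cor:rank}. The nodes are numbered in a topological order of $\D$, which need not be a topological order of $\D'$. Put $s_i=\sign f_i(0,1)\in\{-1,1\}$.

\begin{lemma}\label{lem:cone}
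Let $x\in C$.
\begin{enumerate}
\item[(a)] For $l\in V$, $\tau\in[0,1]$ and $b_{l+1},\dots,b_d\ge0$,
\[
r^{-1}\bigl(r_1(x),\dots,r_{l-1}(x),\tau r_l(x),s_{l+1}b_{l+1},\dots,s_db_d\bigr)\in C.
\]
Also, $r^{-1}(s_1b_1,\dots,s_db_d)\in C$ for all $b\in\R_+^d$.
\item[(b)] If $A$ is ancestral, then $R^A(x_A)$ lies in $C$ and has shock set $S(x)\cap A$.
\item[(c)] Every $z\in F^{-1}(x)$ satisfies $\supp z\supseteq S(x)$, with equality for at least one $z$.
\item[(d)] For a two-sided model, $C=\R^d$. For an HT-HSCM, $C=r^{-1}(\R_+^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $y=F(z)$ if and only if $y_i=f_i(y_{pa(i)},z_i)$ for all $i$. The $i$th equation is solved by $z_i=0$ exactly when $i\notin S(y)$, which proves (c). It also follows that $y\in C$ if and only if
\[
r_i(y)\in I_i(y):=f_i(y_{pa(i)},Z_i)-g_i(y)\qquad\text{for all }i.
\]
The set $I_i(y)$ is an interval that contains $0$ and depends only on $y_{pa(i)}$. It contains $s_i\R_+$, because $f_i(y_{pa(i)},z)/z\to f_i(0,1)$ as $z\to\infty$. The first point in (a) agrees with $x$ before coordinate $l$, so it has the same intervals $I_1,\dots,I_l$ as $x$. This proves (a). The point in (b) has the same intervals and residuals as $x$ on $A$, and zero residuals elsewhere. This proves (b). In a two-sided model, letting $z\to-\infty$ as well gives $I_i(y)=\R$. In an HT-HSCM, $f_i(y_{pa(i)},z)\ge f_i(y_{pa(i)},0)$, so $I_i(y)=\R_+$. This proves (d).
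\end{proof}

For $x\in C$ with $S(x)\neq\emptyset$ and $l=\max S(x)$, define
\begin{equation}\label{eq:path}
p(\tau)=r^{-1}\bigl(r(x)-(1-\tau)r_l(x)e_l\bigr),\qquad\tau\in[0,1].
\end{equation}
This path switches on the last shock of $x$. It lies in $C$ by Lemma~\ref{lem:cone}(a), and $p(1)=x$. Its shock set is $S(x)$ for $\tau>0$ and $S(x)\setminus\{l\}$ for $\tau=0$. We will repeatedly use that a non-zero residual keeps its sign nearby. In particular, $S'(y)\supseteq S'(x)$ for all $y$ close to $x$.

\begin{lemma}\label{lem:count}
If $K=K'$, then $|S(x)|=|S'(x)|$ for all $x\in C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:formula}, $C=C'$ and $J\circ S=J'\circ S'$ on $C$. We show that $|S'(x)|\ge|S(x)|$ by induction on $|S(x)|$. The case $S(x)=\emptyset$ is trivial. Otherwise, consider the path \eqref{eq:path}. The value $J'(S'(p(\tau)))$ is constant on $(0,1]$ and is strictly smaller at $\tau=0$. Near any $\tau_0\in(0,1]$, the set $S'(p(\tau))$ contains $S'(p(\tau_0))$, and so equals it because $J'$ is strictly increasing. Hence $S'(p(\tau))=S'(x)$ on $(0,1]$. Taking $\tau$ small gives $S'(x)\supsetneq S'(p(0))$. By induction,
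\[
|S'(x)|\ge|S'(p(0))|+1\ge|S(p(0))|+1=|S(x)|.
\]
The reverse inequality follows by exchanging the models.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:rigid}
If $C_k=C_k'$ for all $k\le m+1$, then $S=S'$ on $C_m$. If the models are both two-sided or both HT-HSCMs, it is enough that $C_k=C_k'$ for all $k\le m$.
\end{lemma}

\begin{proof}
The hypothesis gives $|S|=|S'|$ on $C_{m+1}$, or on $C_m$ in the two special cases. We use the following observation.
\begin{quote}
$(\ast)$ On a connected set where $|S'|$ is constant, each $\sign r_i'$ is constant.
\end{quote}
Indeed, near any point of the set, the non-zero residuals keep their signs, and the count leaves no room for another non-zero residual. So the signs are locally constant.

Suppose that some $x\in C_m$ has $S(x)\neq S'(x)$. Choose such an $x$ with $|S(x)|$ as small as possible and, subject to this, with $l=\max S(x)$ as large as possible. The set $S(x)$ is non-empty because $|S(x)|=|S'(x)|$. Let $p$ be the path \eqref{eq:path}, and put $u=p(0)$ and $A=S(x)\setminus\{l\}$. By minimality, $S'(u)=S(u)=A$. By $(\ast)$, $S'(p(\tau))$ is constant on $(0,1]$, and it contains $S'(u)$. Therefore
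\[
S'(x)=A\cup\{j\}\qquad\text{for some }j\notin A\cup\{l\}.
\]

\emph{Step 1: $j>l$.} The points $x$ and $u$ agree before coordinate $l$. If $j<l$, they agree on $A\cup\{j\}$, and this set contains both $S'(x)$ and $S'(u)$. Uniqueness of responses in the second model then gives $x=u$, which is false.

\emph{Step 2: a shock at $j$ in the second model.} Let
\[
\Lambda=\{y\in\R^d:y_A=u_A,\ S'(y)\subseteq A\cup\{j\}\}.
\]
This set contains $u$ and $x$. A point $y\in\Lambda$ equals $R'^{A\cup\{j\}}(u_A,y_j)$, so it is determined by $y_j$. Its coordinates that precede $j$ in a topological order of $\D'$ do not depend on $y_j$. Hence $g_j'(y)=g_j'(u)=u_j$, that is,
\begin{equation}\label{eq:curve}
r_j'(y)=y_j-u_j,\qquad y\in\Lambda.
\end{equation}
Put $c=r_j'(x)=x_j-u_j$. Then $c\neq0$.

\emph{Step 3: a shock at $j$ in the first model.} For $b\neq0$, let $q(b)=r^{-1}(r(u)+be_j)$. This point agrees with $u$ before coordinate $j$, its $j$th coordinate is $u_j+b$, and $S(q(b))=A\cup\{j\}$. This shock set has the same size as $S(x)$ and a larger maximum. So if $q(b)\in C$, the choice of $x$ forces $S'(q(b))=A\cup\{j\}$. Together with \eqref{eq:curve}, this shows that
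\begin{equation}\label{eq:q}
q(b)\in C\quad\Longrightarrow\quad q(b)\in\Lambda\ \text{ and }\ r_j'(q(b))=b.
\end{equation}
If $q(c)$ were in $C$, then $q(c)$ and $x$ would be points of $\Lambda$ with the same $j$th coordinate, and so would be equal. But $S(q(c))\neq S(x)$. Hence $q(c)\notin C$.

For two-sided models this contradicts $C=\R^d$. For HT-HSCMs, Lemma~\ref{lem:cone}(d) gives $c=r_j'(x)>0$ and then $q(c)\in C$, again a contradiction. So far we have used $|S|=|S'|$ only on $C_m$, so the two special cases are proved.

\emph{Step 4: both shocks together.} By Lemma~\ref{lem:cone}(a), $q(b)\in C$ whenever $bs_j>0$. Thus $cs_j<0$. Consider
\[
w(\tau,b)=r^{-1}\bigl(r(p(\tau))+bs_je_j\bigr),\qquad \tau,b\in(0,1].
\]
Since $j>l$, these points lie in $C$ by Lemma~\ref{lem:cone}(a). They form a connected set on which $S=A\cup\{l,j\}$, so they lie in $C_{m+1}$. By $(\ast)$, the sign of $r_j'(w(\tau,b))$ is constant. However, $r_j'(w(1,b))\to r_j'(x)=c$ as $b\downarrow0$, while \eqref{eq:q} gives $r_j'(w(\tau,1))\to r_j'(q(s_j))=s_j$ as $\tau\downarrow0$. These limits have opposite signs, which is a contradiction.
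\end{proof}

\begin{lemma}\label{lem:mech}
If $C=C'$ and $S=S'$ on $C$, then $g=g'$ on $C$.
\end{lemma}

\begin{proof}
Fix $x\in C$ and $i\in V$. Let $A$ and $A'$ be the sets of strict ancestors of $i$ in $\D$ and $\D'$, and let $B=A\cap A'$. Put $y=R^A(x_A)$ and $w=R'^{A'}(y_{A'})$. By Lemma~\ref{lem:cone}(b), both points lie in $C$, and
\[
S'(y)=S(y)\subseteq A,\qquad S(w)=S'(w)=S'(y)\cap A'\subseteq B.
\]
Since $w_B=x_B$, it follows that $w=R^B(x_B)=R'^B(x_B)$. The node $i$ lies in none of these shock sets. Also, $w$ agrees with $y$ on $A'$, and $y$ agrees with $x$ on $A$. Therefore
\[
w_i=g_i'(w)=g_i'(y)=y_i=g_i(y)=g_i(x).
\]
So $g_i(x)$ is the $i$th coordinate of $R^B(x_B)=R'^B(x_B)$. Exchanging the models shows that $g_i'(x)$ is the same number.
\end{proof}

We now turn to the two probabilistic statements. The first uses only Lemma~\ref{lem:cone}.

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
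If $z\in Z$ is non-zero and $i=\min\supp z$, then $F_i(z)=f_i(0,z_i)\neq0$. By continuity and homogeneity, $\|F(z)\|\ge c\|z\|$ for some $c>0$. So preimages of compact sets under $F$ are compact, and $C$ is closed. Since $\X/t=F(\beps/t)\in C$, we get $K=\infty$ outside $C$.

Let $x\in C$. By Lemma~\ref{lem:cone}(c), there is $z\in F^{-1}(x)$ with $\supp z=S(x)$. For each $\delta>0$ there is $\delta'>0$ such that $\|\beps/t-z\|<\delta'$ implies $\|\X/t-x\|<\delta$. Hence the upper limit in \eqref{eq:exponent} is at most $J(S(x))$.

For the lower limit, fix $\eta>0$. Every $z\in F^{-1}(x)$ satisfies $J(\supp z)\ge J(S(x))$. It therefore has an open neighborhood $U$ with
\[
\PP(\beps/t\in U)\le\exp\{-(J(S(x))-\eta)\lambda(t)\}\qquad\text{for all large }t.
\]
Finitely many of these neighborhoods cover $F^{-1}(x)$. The compact sets $\{z\in Z:\|F(z)-x\|\le\delta\}$ decrease to $F^{-1}(x)$ as $\delta\downarrow0$, so they too are covered when $\delta$ is small. By a union bound, the lower limit in \eqref{eq:exponent} is at least $J(S(x))-\eta$. Now let $\eta\downarrow0$.
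\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
We use the single big jump principle in the following standard form. It follows from the regular variation of $\beps$, with limit measure on the axes, and the mapping theorem \citep[Section 2.1]{kulik}. For every continuous homogeneous $H:Z\to\R$,
\[
\frac{\PP(H(\beps)>t)}{t^{-\alpha}\ell(t)}\longrightarrow\sum_{j\in V}\sum_{\pm}c_j^\pm\,\max\{H(\pm e_j),0\}^\alpha,
\]
where the inner sum runs over the signs present in $Z_j$. Take $H=\pm F_i$. The terms with $j=i$ show that $\PP(X_i>t)\sim a_i^+t^{-\alpha}\ell(t)$ with $a_i^+>0$. In the two-sided case, also $\PP(X_i<-t)\sim a_i^-t^{-\alpha}\ell(t)$ with $a_i^->0$. In the non-negative case, set $a_i^-=1$.

Let $\psi(z)=\sign(z)|z|^\alpha$, and let $\Phi_i(x)=\psi(x)/a_i^\pm$ for $\pm x\ge0$. Then $\widetilde\X=(\Phi_i(X_i))_{i\in V}$ is a G-HSCM on $\D$. Its noise variables $\psi(\eps_i)$ satisfy (N1), and its structural functions are
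\[
(y,z)\mapsto\Phi_i\Bigl(f_i\bigl((\Phi_j^{-1}(y_j))_{j\in pa(i)},\psi^{-1}(z)\bigr)\Bigr).
\]
It has the same active DAG as $\X$, and it is positive if $\X$ is. By Theorem~\ref{thm:main}, it suffices to recover $K_{\widetilde\X}$, at speed $\log t$, from the copula.

Define
\[
Y_i=\frac1{1-G_i(X_i)}\quad\text{in the non-negative case},\qquad
Y_i=\frac1{1-G_i(X_i)}-\frac1{G_i(X_i)}\quad\text{in the two-sided case}.
\]
The law of $\Y$ depends only on the copula. We may take $\ell$ continuous, and we put $b(t)=t/\ell(t^{1/\alpha})$. Then $Y_i=T_i(\widetilde X_i)$ for a non-decreasing function $T_i$. The marginal tail asymptotics give $T_i(ty)/b(t)\to y$ for every $y\in\R_+$ in the first case, and for every $y\in\R$ in the second. Let $y$ lie in $\R_+^d$ or $\R^d$, respectively, and let $\delta>0$. By monotonicity, for all large $t$,
\[
\{\|\widetilde\X/t-y\|<\delta/2\}\subseteq\{\|\Y/b(t)-y\|<\delta\}\subseteq\{\|\widetilde\X/t-y\|<2\delta\}.
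\]
The function $b$ is continuous and $\log b(t)\sim\log t$, so $K_{\Y}(y)=K_{\widetilde\X}(y)$. In the non-negative case, both exponents are infinite outside $\R_+^d$. Thus $K_{\widetilde\X}=K_{\Y}$, as required.
\end{proof}

\end{document}
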